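\documentclass[a4paper]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A Short Proof of Neuschel's Integral Formula for Spectral Densities of Random Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neuschel expressed the limiting density of the squared singular values of a product of complex Gaussian and truncated unitary matrices as a contour integral of a logarithm, provided that at least two factors are Gaussian and the truncations are asymptotically of half size. He deduced this from a general theorem on algebraic Stieltjes transforms whose equation has exactly two roots in a fixed sector. We give short proofs of both theorems, including the support, the positivity of the density and its behavior at the endpoints. The integral is evaluated by an integration by parts and one residue, and the roots are counted by means of one sum of nonnegative terms. With the integral read as a principal value, the formula also holds for products of two or more factors of which exactly one is Gaussian.
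\end{abstract}

\section{Introduction}

Let \(r>s\geq 0\) be integers and consider a product of independent random matrices
\[Y_{r,s}=G_r\cdots G_{s+1}T_s\cdots T_1 .\]
The factor with index \(j\) has \(n+\nu_j\) rows and \(n+\nu_{j-1}\) columns, where \(\nu_0=0\) and the integers \(\nu_j\geq0\) are fixed. The entries of \(G_j\) are independent standard complex Gaussians. The matrix \(T_j\) is a corner of a Haar unitary matrix of size \(\ell_j\geq 2n+\nu_j+\nu_{j-1}\), with \(\ell_j-2n\) fixed. Gawronski, Neuschel and Stivigny \cite[Theorem 3.3]{GNS} showed that, almost surely, the eigenvalue distribution of \(n^{s-r}Y_{r,s}^{\ast}Y_{r,s}\) has the weak limit
\begin{equation}\label{murs}
\mu_{r,s}=\mathrm{MP}^{\boxtimes(r-s)}\boxtimes\mathrm{AS}^{\boxtimes s}
\end{equation}
as \(n\to\infty\). Here \(\mathrm{MP}\) is the Marchenko--Pastur law on \([0,4]\), \(\mathrm{AS}\) is the arcsine law on \([0,1]\), and \(\boxtimes\) is free multiplicative convolution. We take \eqref{murs} as the definition of \(\mu_{r,s}\).

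For \(s=0\) this is a Fuss--Catalan distribution, whose density can be written as a Meijer G-function \cite{PZ} or through a trigonometric parameterization, see, e.g., \cite{Neu14}. A similar parameterization exists for \(s=1\) \cite{NS}, and several cases of low degree are solved explicitly in \cite{MNPZ}. For general \(s<r\), the support and the positivity of the density were obtained in \cite{GNS} from a study of the underlying Riemann surface. Neuschel \cite[Theorem 2.2]{Neu15} then found, for all \(r\geq s+2\), that in the interior of the support
\begin{equation}\label{den}
\frac{d\mu_{r,s}}{dx}(x)=\frac{1}{2\pi^2x}\Re\int\limits_{\gamma_{2\pi/(r+1)}}\log\left(1-x\frac{(t-1)(t+1)^s}{t^{r+1}}\right)dt .
\end{equation}
The path \(\gamma_\alpha\) comes in from infinity to the origin along the ray \(\arg t=\alpha\) and goes out along the positive real axis. Formula \eqref{den} is an instance of his general result \cite[Theorem 2.1]{Neu15} on measures whose Stieltjes transform \(F\) is such that \(w=zF(z)\) solves an equation \(P(w)=zQ(w)\). The main hypothesis there is that, for every \(x>0\), the polynomial \(P-xQ\) has exactly two roots in a fixed sector and none on its boundary.

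Our purpose is to give simpler proofs of these two theorems. The only earlier proofs we know of are those in \cite{Neu15}, and ours differ from them in three places.
\begin{itemize}
\item In \cite{Neu15} the function \(w\) is expanded by Lagrange inversion. The series for \(w'\) is summed to a contour integral, which is continued around the branch point, deformed, and integrated in the spectral variable. We work at one fixed \(x\), where an integration by parts reduces the asserted integral to a single residue.
\item In \cite{Neu15} the position of the branch cut is an input, and positivity is obtained by following two real branches until they collide. We observe that the density is positive at \(x\) exactly when \(P-xQ\) has no positive root. This also determines the support, so the analysis of branch points in \cite{GNS} is not needed.
\item In \cite{Neu15} the roots for \(\mu_{r,s}\) are counted by induction on \(s\). Each step uses Rouch\'e's theorem and requires the study of a plane curve to exclude equality in a triangle inequality. We use the single identity \eqref{key}, which treats all \(s\) at once.
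\end{itemize}

The statements, the sector, the path and the idea of comparing \(P-xQ\) with a binomial are Neuschel's. The tools we add are classical. Writing a zero of \(h\) as an integral of \(th'(t)/h(t)\) goes back to Cauchy; see \cite{DL} for its use in root finding and \cite{BS} for related integral formulas for roots. Compensating a sign change of the coefficients by a factor \(\sin((k-m)\alpha)\), as in \eqref{key}, is in the spirit of Laguerre's proof of Descartes' rule and of Obrechkoff's work on zeros in sectors \cite{Ob}.

In Section 2 we prove the general formula (Theorem \ref{general}) and apply it to \(\mu_{r,s}\) for \(r\geq s+2\) (Theorem \ref{products}). Besides basic complex analysis and Stieltjes inversion, we only use the \(S\)-transform, which supplies the algebraic equation. In Section 3 we show that \eqref{den} remains true as a principal value for \(s=r-1\geq1\). The trigonometric parameterizations for \(s=r-1\) and \(s=r\) in \cite[Section 3]{Neu15} are separate results, which we do not revisit.

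\section{Density of singular values of products with at least two complex Gaussian matrices}

For \(0<\alpha<\pi\) let \(S_\alpha=\{t\neq0:\ |\arg t|<\alpha\}\). Roots are counted with multiplicity, and \(\log\) is the principal branch. We begin with the general theorem.

\begin{theorem}\label{general}
Let \(\mu\) be a compactly supported probability measure on \([0,\infty)\), let \(x^\ast\) be the largest point of its support, and put
\[w(z)=\int\frac{z}{z-y}\,d\mu(y),\qquad z\in\mathbb C\setminus[0,x^\ast].\]
Assume that \(P(w(z))=zQ(w(z))\) for real polynomials with \(\deg P\geq\deg Q+2\), and that for some \(\alpha\in(0,\pi)\)
\begin{enumerate}
\item[(i)] \(P\) is positive on \((0,1]\) and has no zero \(t\neq0\) with \(\arg t=\alpha\);
\item[(ii)] for every \(x>0\) the polynomial \(P-xQ\) has exactly two roots in \(S_\alpha\) and none on \(\partial S_\alpha\).
\end{enumerate}
Then \(\mu\) is absolutely continuous, and on \((0,x^\ast)\) it has the strictly positive density
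\begin{equation}\label{density}
\frac{d\mu}{dx}(x)=\frac{1}{2\pi^2x}\Re\int\limits_{\gamma_\alpha}\log\left(1-x\frac{Q(t)}{P(t)}\right)dt .
\end{equation}
The integrand is continuous on each of the two open rays, and the integral converges absolutely. Furthermore,
\begin{equation}\label{max}
\frac1{x^\ast}=\max_{t>0}\frac{Q(t)}{P(t)}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: boundary values.} The leading coefficient of \(P-zQ\) does not depend on \(z\), so its root \(w(z)\) is bounded on bounded sets. The cluster set of \(w\) at a real point \(x\), approached from \(\Im z<0\), is therefore a decreasing intersection of nonempty compact connected sets, and so is nonempty and connected. It consists of roots of \(P-xQ\), hence it is a single point \(u(x)\). Thus \(w\) extends continuously to \(\Im z\leq0\), and by Stieltjes inversion \(\mu\) has on \((0,\infty)\) the continuous density
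\begin{equation}\label{inversion}
\frac{d\mu}{dx}(x)=\frac{\Im u(x)}{\pi x}.
\end{equation}
By dominated convergence \(u(0)=\lim_{\varepsilon\downarrow0}w(-i\varepsilon)=\mu(\{0\})\). This is a zero of \(P\) in \([0,1]\), so it equals \(0\) by (i). Consequently \(\mu\) is absolutely continuous, and its support is the closure of the open set \(I=\{x>0:\ \Im u(x)>0\}\).

\emph{Step 2: positivity.} For \(x>0\) the root \(u(x)\) never meets \(\partial S_\alpha\), and it tends to \(1\) as \(x\to\infty\). Hence \(u(x)\in S_\alpha\) for all \(x>0\). If \(x\notin I\), then \(u(x)\) is a positive root of \(P-xQ\). If \(x\in I\), then the two roots in \(S_\alpha\) are \(u(x)\) and \(\overline{u(x)}\), and there is no positive root.

We have \(\inf I=0\). Otherwise \(\mu\) would have no mass near the origin, and \(u(x)=\int x(x-y)^{-1}d\mu(y)\) would be negative for small \(x>0\), hence outside \(S_\alpha\). Now let \(x\to0\) within \(I\). Both roots of \(P-xQ\) in \(S_\alpha\) tend to \(u(0)=0\), so by Hurwitz's theorem
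\begin{equation}\label{nozero}
P\text{ has no zero in }S_\alpha .
\end{equation}
In particular \(Q/P\) is continuous on \((0,\infty)\). Since it vanishes at infinity, the absence of a positive root of \(P-xQ\) can be restated as follows: for \(x>0\),
\begin{equation}\label{criterion}
x\in I\quad\Longleftrightarrow\quad x\,\frac{Q(t)}{P(t)}<1\ \text{ for all }t>0 .
\end{equation}
This condition persists when \(x\) decreases, so \(I=(0,x^\ast)\). Letting \(x\uparrow x^\ast\) gives \(x^\ast Q/P\leq1\) on \((0,\infty)\), with equality at the positive root \(w^\ast:=u(x^\ast)\). This proves \eqref{max}.

\emph{Step 3: the integral.} Fix \(x\in I\) and put \(h=1-xQ/P\). By (i), (ii) and \eqref{nozero}, in the region \(0\leq\arg t\leq\alpha\), \(t\neq0\), the function \(h\) has no pole and only the simple zero \(u(x)\). On the positive axis \(h>0\) by \eqref{criterion}. On the other ray \(Q/P\) takes no positive value, by (ii). Thus \(h\) avoids \((-\infty,0]\) on both rays, and \(\log h\) is smooth along them.

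We have \(\log h(t)=O(|t|^{-2})\) at infinity and \(\log h(t)=O(\log(1/|t|))\) at the origin. So the integral converges absolutely, and we may integrate by parts on each ray without boundary terms:
\begin{equation}\label{residue}
\int\limits_{\gamma_\alpha}\log h(t)\,dt=-\int\limits_{\gamma_\alpha}\frac{t\,h'(t)}{h(t)}\,dt=-2\pi i\,u(x).
\end{equation}
For the second equality, close \(\gamma_\alpha\) by a large counterclockwise arc. The rational function \(th'/h\) is regular at \(0\) and is \(O(|t|^{-2})\) at infinity. Its only enclosed pole is \(u(x)\), with residue \(u(x)\). Taking real parts in \eqref{residue} and using \eqref{inversion} gives \eqref{density}.
\end{proof}

\begin{remark}
Theorem \ref{general} contains \cite[Theorem 2.1]{Neu15}. The branch cut on \((0,x^\ast)\) assumed there makes \(x^\ast\) the largest point of the support. The logarithm used there is the continuation of the principal branch from infinity along each ray, and by Step 3 it stays principal. We did not need the further hypotheses \(\gcd(P,Q)=1\), \(Q'(1)>0\), \(P/Q\to+\infty\) and \(\alpha\leq\pi/2\).
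\end{remark}

\begin{remark}\label{endpoints}
The behavior at the endpoints can be read off from the equation \(R(w(z))=z\), where \(R=P/Q\). By \eqref{max}, \(R\) has a local minimum at \(w^\ast\). So \(w^\ast\) is a multiple root of \(P-x^\ast Q\), and by (ii) it is exactly double. Hence \(R''(w^\ast)>0\) and \(x-x^\ast\sim\frac12R''(w^\ast)(u(x)-w^\ast)^2\) as \(x\uparrow x^\ast\). Since \(\Im u(x)>0\), formula \eqref{inversion} yields
\begin{equation}\label{right}
\frac{d\mu}{dx}(x)\sim\frac1{\pi x^\ast}\sqrt{\frac{2(x^\ast-x)}{R''(w^\ast)}},\qquad x\uparrow x^\ast .
\end{equation}

At the origin \(P(0)=0\), and so \(Q(0)\neq0\) by (ii). Write \(R(t)\sim-ct^\ell\) as \(t\to0\). Then \(c\,w(z)^\ell\sim-z\) as \(z\to0\) in \(\Im z\leq0\), and \(c>0\) because \(w(z)>0\) for \(z<0\). Take \(\arg(-z)\in[0,\pi]\). The function \(w(z)/(-z/c)^{1/\ell}\) is continuous for \(z\neq0\) and positive for \(z<0\), and its \(\ell\)-th power tends to \(1\). As punctured half-discs are connected, it tends to \(1\) itself. Thus \(u(x)\sim e^{i\pi/\ell}(x/c)^{1/\ell}\), where \(\ell\geq2\) because \(u(x)\in S_\alpha\). Therefore
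\begin{equation}\label{left}
\frac{d\mu}{dx}(x)\sim\frac{\sin(\pi/\ell)}{\pi c^{1/\ell}}\,x^{-(\ell-1)/\ell},\qquad x\downarrow0 .
\end{equation}
\end{remark}

We turn to the measures \eqref{murs}. With \(D=(1-s)^2+4(r+1)(r-s)\), set
\[
w_{r,s}^\ast=\frac{1-s+\sqrt D}{2(r-s)},\qquad
x_{r,s}^\ast=\frac{r+1}{s+1}\,\frac{(w_{r,s}^\ast)^r}{(w_{r,s}^\ast+1)^{s-1}\left(w_{r,s}^\ast-\frac{s-1}{s+1}\right)} .
\]
The following is \cite[Theorem 2.2]{Neu15}, with the constants at the endpoints made explicit.

\begin{theorem}\label{products}
Let \(s\geq0\) and \(r\geq s+2\) be integers. Then \(\mu_{r,s}\) is absolutely continuous with support \([0,x_{r,s}^\ast]\). On \((0,x_{r,s}^\ast)\) its density is strictly positive and is given by \eqref{den}. At the endpoints,
\begin{align*}
\frac{d\mu_{r,s}}{dx}(x)&\sim\frac1\pi\sin\left(\frac{\pi}{r+1}\right)x^{-r/(r+1)},&&x\downarrow0,\\
\frac{d\mu_{r,s}}{dx}(x)&\sim\frac1{\pi x_{r,s}^\ast}\left(\frac{2w_{r,s}^\ast\big((w_{r,s}^\ast)^2-1\big)}{\sqrt D}\right)^{1/2}\sqrt{1-\frac{x}{x_{r,s}^\ast}},&&x\uparrow x_{r,s}^\ast .
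\end{align*}
\end{theorem}

\begin{proof}
\emph{The equation.} The \(S\)-transform of a compactly supported probability measure on \([0,\infty)\) with nonzero mean is defined by
\[\mathcal S(w(z)-1)=\frac{w(z)}{z\,(w(z)-1)}\qquad\text{for large }|z| .\]
This class of measures is closed under \(\boxtimes\), and the \(S\)-transforms multiply \cite{VDN}. Those of \(\mathrm{MP}\) and \(\mathrm{AS}\) are \(1/(y+1)\) and \((y+2)/(y+1)\), so that of \(\mu_{r,s}\) is \((y+2)^s/(y+1)^r\), as in \cite[Section 3.2]{GNS}. By the identity theorem, \(P(w)=zQ(w)\) holds on \(\mathbb C\setminus[0,x^\ast]\) with
\[P(t)=t^{r+1},\qquad Q(t)=(t-1)(t+1)^s .\]
Let \(\alpha=2\pi/(r+1)\). The degree condition and hypothesis (i) of Theorem \ref{general} are clear.

\emph{The two roots.} Put \(m=(s+1)/2\), so that \(0<m\alpha<\pi\). We have
\[m\,Q(t)=\Big(t\frac d{dt}-m\Big)(1+t)^{s+1}=\sum_{k=0}^{s+1}\binom{s+1}k(k-m)\,t^k .\]
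For \(t=\rho e^{i\alpha}\) with \(\rho\geq0\) this gives
\begin{equation}\label{key}
\Im\big(e^{-im\alpha}Q(t)\big)=\frac1m\sum_{k=0}^{s+1}\binom{s+1}k\rho^k\,(k-m)\sin\big((k-m)\alpha\big).
\end{equation}
Every term is nonnegative because \(|k-m|\alpha<\pi\), and \(k=0\) contributes \(\sin(m\alpha)\). Fix \(x>0\) and consider the monic polynomials of degree \(r+1\)
\[g_\lambda(t)=t^{r+1}+1-\lambda-\lambda xQ(t),\qquad0\leq\lambda\leq1 .\]
On the same ray \(t^{r+1}=\rho^{r+1}\geq0\), so \eqref{key} implies
\[\Im\big(e^{-im\alpha}g_\lambda(t)\big)\leq-(1-\lambda+\lambda x)\sin(m\alpha)<0 .\]
As \(g_\lambda\) has real coefficients, it has no root on either ray of \(\partial S_\alpha\). The roots depend continuously on \(\lambda\), so \(g_1=P-xQ\) has as many roots in \(S_\alpha\) as \(g_0=t^{r+1}+1\). The latter has exactly two, namely \(e^{\pm i\alpha/2}\). This proves (ii), and Theorem \ref{general} gives absolute continuity, positivity and \eqref{den}.

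\emph{The endpoints.} Since \(Q\leq0\) on \((0,1]\), the maximizer \(w^\ast\) in \eqref{max} lies in \((1,\infty)\). It is a zero of
\[\frac{R'(t)}{R(t)}=\frac{(r-s)t^2+(s-1)t-(r+1)}{t(t^2-1)},\]
whose numerator has \(w_{r,s}^\ast\) as its only positive zero. Hence
\[w^\ast=w_{r,s}^\ast,\qquad x^\ast=\frac{P'(w^\ast)}{Q'(w^\ast)}=x_{r,s}^\ast,\qquad R''(w^\ast)=\frac{x^\ast\sqrt D}{w^\ast((w^\ast)^2-1)} .\]
The two asymptotic formulas are now \eqref{left}, with \(c=1\) and \(\ell=r+1\), and \eqref{right}.
\end{proof}

\section{Density of singular values of products with exactly one complex Gaussian matrix}

For \(s=r-1\) the integral in \eqref{den} diverges on each ray, and in \cite{Neu15} this case is handled by a different method. The two divergences cancel, however, and the proof above still applies.

\begin{theorem}
Let \(r\geq2\) and \(s=r-1\). Then all conclusions of Theorem \ref{products} hold, provided that the integral in \eqref{den} is understood as the limit, as \(L\to\infty\), of the integral over the part of the path with \(|t|\leq L\).
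\end{theorem}

\begin{proof}
Steps 1 and 2 of the proof of Theorem \ref{general} and Remark \ref{endpoints} need only \(\deg P>\deg Q\), and the computations in the proof of Theorem \ref{products} need only \(s<r\). What changes is the behavior at infinity in Step 3, where now \(h(t)=1-x/t+O(|t|^{-2})\). Since \(t\log h(t)\to-x\) at both ends of the path, the boundary terms of the integration by parts cancel in the limit. Since \(th'(t)/h(t)=x/t+O(|t|^{-2})\), the closing arc contributes \(i\alpha x+o(1)\). In place of \eqref{residue} we obtain
\[\lim_{L\to\infty}\int\limits_{\gamma_\alpha\cap\{|t|\leq L\}}\log h(t)\,dt=-2\pi i\,u(x)+i\alpha x .\]
The additional term is purely imaginary, so \eqref{den} follows from \eqref{inversion} as before.
\end{proof}

\end{document}
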